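\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Limits of Initialization-Dependent Stability\\ of Stochastic Gradient Descent}
\author{Claude}
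\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a choice of initialization can be guaranteed to improve the generalization rate of one-pass Stochastic Gradient Descent (SGD) on non-convex problems.
For $T\le m$ steps of size $c/t$ on $m$ examples with a $\beta$-smooth loss, the classical stability bound is $T^{q/(1+q)}/m$, where $q=c\beta$.
Data-dependent bounds suggest that a flat starting point with low risk makes the exponent much smaller.
We construct one smooth problem in the plane on which, for every $c$ and from \emph{every} starting point, the expected generalization error is $T^{\theta+o(1)}/m$ with $\theta=\min\{q/2,\;q/(1+2q)\}$.
This includes a global minimizer of the risk at which all Hessians vanish.
Conversely, we prove that Gaussian initialization achieves the exponent $\theta$ on every bounded, Lipschitz and smooth loss with a Lipschitz Hessian, up to a factor linear in the dimension.
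Thus, for small steps the classical exponent can be halved and no more, and a random start already does so.
\end{abstract}

\section{Introduction}
Algorithmic stability is one of the few tools that bound the generalization error of SGD on general non-convex losses.
With step sizes $c/t$, the analysis of Hardt, Recht and Singer~\cite{hrs} gives the rate $T^{q/(1+q)}/m$, where $q=c\beta$.
It charges every update for the largest curvature $\beta$ found anywhere in the parameter space.
Kuzborskij and Lampert~\cite{kl} proposed a data-dependent alternative.
For sufficiently small $c$, they replaced $\beta$ by a quantity built from the curvature and the risk at the initialization.
They suggested screening starting points by this quantity, as an alternative to drawing one at random.

In this work we ask how far that approach can go.
Suppose that the loss and the distribution are fixed, and that we may start at any point, chosen with full knowledge of both.
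Which exponent can then be guaranteed, and is it better than the one guaranteed by a random start?
Lower bounds for a worst-case training set or a prescribed initialization cannot answer this.
One needs a problem that has no good starting point at all.

\textbf{Our main result} is that the answer, for every $c>0$, is the exponent
\begin{equation}\label{eq:theta}
\theta(q):=\begin{cases} q/2, & q\le 1/2,\\ q/(1+2q), & q\ge 1/2.\end{cases}
\end{equation}
We give a two-dimensional problem, independent of $c$, $T$ and $m$, on which every initialization has expected generalization error $T^{\theta(q)+o(1)}/m$.
We also prove that a random initialization achieves this exponent for all losses considered in~\cite{kl}.
Since $\theta(q)<q/(1+q)$, the second result improves the classical rate in every fixed dimension.
The first shows that no screening rule can guarantee a further improvement.

We review earlier results in Section~\ref{sec:related} and fix the setting in Section~\ref{sec:stability}.
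Section~\ref{sec:results} states the lower bound, Theorem~\ref{thm:lower}, the upper bound, Theorem~\ref{thm:upper}, and a consequence for transfer learning.
Section~\ref{sec:conclusions} concludes, and the appendix contains all proofs.

\section{Related Work}\label{sec:related}
The modern stability approach to generalization starts with~\cite{be}, and the on-average notion used here was studied in~\cite{ssss}.
The works closest to ours are~\cite{hrs} and~\cite{kl}.
Later data-dependent bounds involve the risk along the trajectory~\cite{leiying} or the variance of stochastic gradients~\cite{zhou}.
Rates close to $1/m$ are known for algorithms that approach a minimizer under structural assumptions, such as gradient dominance~\cite{charles} or strict saddles without spurious minima~\cite{gonen,yi}.
Our upper bound assumes nothing about critical points or convergence.

On the side of lower bounds, \cite{koren} shows that one-pass SGD can have a large generalization gap on high-dimensional convex problems that depend on $m$.
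For smooth non-convex losses, \cite{zhang} proves lower bounds on uniform stability, and lists lower bounds on the on-average stability of~\cite{kl} as open.
Theorem~\ref{thm:lower} supplies such a bound for one pass.\footnote{The arXiv version of~\cite{zhang} also states an upper bound $2L^2T^q/m^{1+q}$ for sampling without replacement and $T>m$. One extra step changes the generalization error by $\scO(1/m)$, so by Theorem~\ref{thm:lower} this bound cannot hold as stated at $T=m+1$.}

Our proofs borrow several ideas from dynamical systems.
The example is built on a trajectory that joins two saddles, as for the height function of an upright torus.
Such connections were studied under small noise in~\cite{bakhtin}, and chains of saddles were used in~\cite{du} to slow down gradient descent.
The upper bound adapts Yomdin's subdivision argument for volume growth~\cite{yomdin}; affine subdivisions of curves also appear in~\cite{burguet}.
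We need only an elementary case, which we prove in full.
Finally, random initialization is known to prevent convergence to strict saddles~\cite{lee}.
Here it serves to limit the average effect of replacing an example.

\section{Stability of Stochastic Gradient Descent}\label{sec:stability}
\subsection{Definitions}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.
\begin{definition}[Problem]
A \emph{problem} is a distribution $\sD$ over examples $z$ together with a loss $f(\cdot,z):\R^d\to[0,1]$ such that, for all $\bw,\bv$ and $z$,
\[
\|\nabla f(\bw,z)\|\le L,\qquad \|\nabla^2f(\bw,z)\|\le\beta,\qquad
\|\nabla^2f(\bw,z)-\nabla^2f(\bv,z)\|\le\rho\|\bw-\bv\|.
\]
\end{definition}
These are the assumptions on the loss in~\cite[Theorem~4]{kl}.
The risk is $R(\bw)=\E_zf(\bw,z)$, and $R^\star$ is its infimum.
The average loss on a training set $S\sim\sD^m$ is $\widehat R_S(\bw)$.

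SGD shuffles $S$ uniformly and makes $T\le m$ updates.
Listing the examples in the order of their use, we have
\[
\bw_{t+1}=\bw_t-\alpha_t\nabla f(\bw_t,z_t),\qquad \alpha_t=c/t,
\]
and the output is $A_S=\bw_{T+1}$.
Unless stated otherwise, $\bw_1$ is deterministic, or independent of $S$ and the shuffling.

\subsection{On-Average Stability and Generalization}
Let $S^{(i)}$ be $S$ with its $i$-th example replaced by an independent $z\sim\sD$.
On-average stability, as defined in~\cite{kl}, is an upper bound on $\E[f(A_S,z)-f(A_{S^{(i)}},z)]$ for all $i$.
Because of the shuffling, this expectation is the same for all $i$ and equals
\[
\epsilon:=\E\big[R(A_S)-\widehat R_S(A_S)\big].
\]
So $\epsilon$ is both the best stability constant and the expected generalization error.
We write $\epsilon(\bw_1)$ when the initialization is deterministic.

The non-convex bound of~\cite{kl} has the exponent $c\gamma/(1+c\gamma)$ in $T$.
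Here $\gamma$ is $\min\{\beta,\gamma_0\}$ up to constants and factors logarithmic in $T$, where
\begin{equation}\label{eq:gamma}
\gamma_0:=\E_z\|\nabla^2f(\bw_1,z)\|+\rho\Big(c\sigma+\sqrt{c\,(R(\bw_1)-R^\star)}\Big)
\end{equation}
and $\sigma^2$ bounds the variance of stochastic gradients.
That bound requires $c\le1/(16\beta^2\ln^2T)$, which on a fixed problem forces $T^{c\beta}\to1$.
We keep $c$ fixed as $T$ grows, so that the exponent determines the rate.

\section{Main Results}\label{sec:results}
\subsection{Arbitrary Initialization}
We begin with the example.
\begin{theorem}\label{thm:lower}
There is a problem with $d=2$, $\beta=1$ and an infinitely differentiable loss such that, for every $c>0$,
\[
\epsilon(\bw_1)=\frac{T^{\theta(c)+o(1)}}{m}\qquad\text{as }T\to\infty,
\]
uniformly over all $\bw_1\in\R^2$ and $m\ge T$.
The problem has a point $\bw^\star$ with $R(\bw^\star)=R^\star$ and $\nabla^2f(\bw^\star,z)=0$ for all $z$.
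\end{theorem}
By uniformity, the rate is unchanged if $\bw_1$ is random, or is chosen as a function of $\sD$, $c$, $T$ and $m$.

Informally, the example works as follows.
One coordinate acts as a timer.
Until the timer expires, the other coordinate contracts at the largest permitted rate, and afterwards it expands at that rate.
If the timer expires at step $n$, the second coordinate has been compressed to a width of about $\max\{n^{-q},n^{-1/2}\}$, where the second term comes from gradient noise.
The influence of examples seen around step $n$ then grows by the factor $(T/n)^q$, provided that the expanded width stays bounded.
The best choice of $n$ gives $T^{\theta(q)}$.
The timer is an escape from a degenerate critical point, so its duration has a heavy tail.
Wherever SGD starts, the early examples set it to the required value with probability $T^{-o(1)}$.

The point $\bw^\star$ minimizes both terms of~\eqref{eq:gamma} that depend on the initialization.
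There $c\gamma_0=\rho\sigma c^2$, while the true exponent is $c/2$ for $c\le 1/2$.
This gives the following.
\begin{cor}\label{cor:gamma}
Start SGD at $\bw^\star$ on the problem of Theorem~\ref{thm:lower}.
For every constant $K$ and every sufficiently small $c>0$, the ratio of $\epsilon(\bw^\star)$ to $T^{Kc\gamma_0}/m$ grows polynomially in $T$.
\end{cor}
Corollary~\ref{cor:gamma} does not contradict~\cite{kl}, whose $c$ shrinks with $T$.
It shows that their bound has no extension to fixed $c$ with an exponent proportional to $c\gamma_0$.

\subsection{Random Initialization}
Next we show that $\theta(q)$ can always be achieved.
We say that a density $p$ has \emph{variation} at most $B$ if its weak gradient exists and satisfies $\int\|\nabla p\|\le B$.
The Gaussian $\mathcal N(\bw_0,s^2\bI)$ has variation at most $\sqrt d/s$.
\begin{theorem}\label{thm:upper}
Consider any problem and any $c,\eta>0$.
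Assume that $\bw_1$ or $\bw_2$ has a density of variation at most $B$.
Then, for all $T\le m$,
\[
|\epsilon|\le C\,(d+B)\,\frac{T^{\theta(c\beta)+\eta}}{m},
\]
where $C$ depends only on $c,\eta,L,\beta$ and $\rho$.
\end{theorem}
The assumption on $\bw_2$ covers a deterministic start when the first stochastic gradient has a density of finite variation.
The substance of the theorem is the case $q\le1/2$, which contains the small steps of interest in~\cite{kl}.
For $q>1/2$ a short covering argument suffices, and no density is needed.
Unlike the bound of~\cite{hrs}, ours depends on the dimension.

The proof for $q\le 1/2$ combines two estimates.
After $t$ steps, the density of the iterate varies on a scale no finer than about $t^{-q}$.
The remaining steps can stretch a segment of that length by a factor $(T/t)^q$ at some points.
However, a bounded loss forces most of the run to be slow, and a Lipschitz Hessian then limits how often the segment can be folded.
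As a result, the average stretch is at most about $\sqrt{t^q\,(T/t)^q}=T^{q/2}$, whatever the value of $t$.

\subsection{Application to Transfer Learning}
In the transfer scheme of~\cite{kl}, SGD starts from one of several source hypotheses, selected by empirical risk and curvature.
Theorem~\ref{thm:lower} already covers any selection made on separate data.
The next statement covers selection by a fixed score on the training set itself.
\begin{cor}\label{cor:screen}
On the problem of Theorem~\ref{thm:lower}, fix finitely many source points and a continuous function $\psi:\R^2\to\R$.
Start SGD at a source $\bw$ that minimizes
\[
\psi\Big(\widehat R_S(\bw),\ \frac1m\sum_{i=1}^m\|\nabla^2f(\bw,z_i)\|\Big).
\]
If the population version of this score has a unique minimizer among the sources, then $\epsilon=T^{\theta(c)+o(1)}/m$.
\end{cor}
Screening may still reduce the training error, improve lower-order factors, or help on particular problems.
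What it cannot do is guarantee a better exponent than Gaussian initialization.

\section{Conclusions and Future Work}\label{sec:conclusions}
We showed that~\eqref{eq:theta} is the best generalization exponent that a choice of initialization can guarantee for one-pass SGD.
A random start attains it, and on one fixed problem no start does better.
In that problem the rate is set by a rare passage between two saddles, which the risk and the curvature at the starting point do not reveal.

Theorem~\ref{thm:lower} is asymptotic, and our estimate of its $o(1)$ term decays slowly.
It leaves room for the initialization to matter at moderate sample sizes.
We also have not determined the best dependence on $d$ in Theorem~\ref{thm:upper}, nor the corresponding exponent for several passes over the data.

\begin{thebibliography}{99}\small
\bibitem{bakhtin} Y.~Bakhtin. Noisy heteroclinic networks. \emph{Probability Theory and Related Fields}, 150, 2011.
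\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem{burguet} D.~Burguet. Symbolic extensions in intermediate smoothness on surfaces. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 45, 2012.
\bibitem{charles} Z.~Charles and D.~Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. In \emph{ICML}, 2018.
\bibitem{du} S.~Du, C.~Jin, J.~Lee, M.~Jordan, B.~P\'oczos, and A.~Singh. Gradient descent can take exponential time to escape saddle points. In \emph{NeurIPS}, 2017.
\bibitem{gl} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23, 2013.
\bibitem{gonen} A.~Gonen and S.~Shalev-Shwartz. Fast rates for empirical risk minimization of strict saddle problems. In \emph{COLT}, 2017.
\bibitem{hrs} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
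\bibitem{koren} T.~Koren, R.~Livni, Y.~Mansour, and U.~Sherman. Benign underfitting of stochastic gradient descent. In \emph{NeurIPS}, 2022.
\bibitem{kl} I.~Kuzborskij and C.~H. Lampert. Data-dependent stability of stochastic gradient descent. In \emph{ICML}, 2018. arXiv:1703.01678.
\bibitem{lee} J.~Lee, M.~Simchowitz, M.~Jordan, and B.~Recht. Gradient descent only converges to minimizers. In \emph{COLT}, 2016.
\bibitem{leiying} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{ICML}, 2020.
\bibitem{ssss} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11, 2010.
\bibitem{stein} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9, 1981.
\bibitem{yi} M.~Yi, R.~Wang, and Z.-M. Ma. Characterization of excess risk for locally strongly convex population risk. In \emph{NeurIPS}, 2022.
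\bibitem{yomdin} Y.~Yomdin. Volume growth and entropy. \emph{Israel Journal of Mathematics}, 57, 1987.
\bibitem{zhang} Y.~Zhang, W.~Zhang, S.~Bald, V.~Pingali, C.~Chen, and M.~Goswami. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274, 2021.
\bibitem{zhou} Y.~Zhou, Y.~Liang, and H.~Zhang. Understanding generalization error of SGD in nonconvex optimization. \emph{Machine Learning}, 111, 2022.
\end{thebibliography}

\appendix
\section{Proofs}
We prove Theorem~\ref{thm:upper} first, because it supplies the upper half of Theorem~\ref{thm:lower}.

\subsection{Preliminaries}
The letter $C$ denotes positive constants that may change from line to line.
They may depend on $c,\eta,L,\beta,\rho$, and in Section~\ref{app:lower} on the fixed example, but never on $d,B,T,m$ or $\bw_1$.

Examples that SGD does not use contribute nothing to $\epsilon$. Hence
\begin{equation}\label{eq:sum}
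m\epsilon=\sum_{t=1}^Te_t,\qquad e_t:=\E\big[R(\bw_{T+1})-f(\bw_{T+1},z_t)\big].
\end{equation}
Let $G_t(\bw)=\bw-\alpha_t\nabla f(\bw,z_t)$ be the update map, and put
\[
\Phi_k:=G_T\circ\dots\circ G_k,\qquad \bJ_k:=D\Phi_k(\bw_k),
\]
where $\Phi_{T+1}$ is the identity.
For $1\le k\le l$, the product $\prod_{t=k}^{l-1}(1+q/t)$ is within a constant factor of $(l/k)^q$.
When $q\le1/2$, so is $\prod_{t=k}^{l-1}(1-q/t)^{-1}$.
In particular,
\begin{equation}\label{eq:worst}
\|D\Phi_k\|\le C\,(T/k)^q\quad\text{everywhere.}
\end{equation}

Let $z'$ be an independent example and $\tau\in[0,1]$.
Consider the run in which the loss at step $t$ is replaced by $(1-\tau)f(\cdot,z_t)+\tau f(\cdot,z')$, and mark its quantities by a superscript $\tau$.
Then $e_t=\E[f(\bw^1_{T+1},z_t)-f(\bw^0_{T+1},z_t)]$.
Differentiating in $\tau$ gives
\begin{equation}\label{eq:interp}
|e_t|\le2L^2\alpha_t\sup_{\tau\in[0,1]}\E\|\bJ^\tau_{t+1}\|.
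\end{equation}
In each such run the losses at different steps are independent, have mean $R$, and satisfy the same bounds as $f$.
The estimates of the next section use only these properties, so we drop the superscript.

\subsection{Random Initialization}
We first control the density of the iterates.
\begin{lemma}\label{lem:density}
Let $q\le1/2$ and $k_0\in\{1,2\}$, and suppose that $\bw_{k_0}$ has a density of variation at most $B$.
Conditionally on the losses at steps $t\ge k_0$, each $\bw_k$ with $k\ge k_0$ has a density of variation at most $B_k:=C(d+B)k^q$.
\end{lemma}
\begin{proof}
The conditioning does not change the law of $\bw_{k_0}$.
Since $\alpha_t\beta=q/t\le1/2$, the map $G_t$ is a diffeomorphism of $\R^d$ whose inverse is $(1-q/t)^{-1}$-Lipschitz.
The function $\ln\det DG_t$ is $2d\rho\alpha_t$-Lipschitz, because $DG_t\succeq\bI/2$ and $DG_t$ is $\rho\alpha_t$-Lipschitz.
The densities satisfy $p_{t+1}=(p_t/\det DG_t)\circ G_t^{-1}$.
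By the chain rule and a change of variables,
\[
\int\|\nabla p_{t+1}\|\le(1-q/t)^{-1}\Big(\int\|\nabla p_t\|+2d\rho\alpha_t\Big).
\]
Unrolling this recursion gives $\int\|\nabla p_k\|\le Ck^q\big(B+d\sum_{t\ge1}t^{-1-q}\big)$.
\end{proof}

The next lemma is deterministic, and is a weighted form of the argument of~\cite{yomdin}.
Call a curve $Y:[0,1]\to\R^d$ \emph{$h$-short} if $\|Y'\|\le h$ and $Y'$ is $h$-Lipschitz.
A \emph{piece} of a curve is its restriction to a subinterval, reparametrized affinely by $[0,1]$.

\begin{lemma}\label{lem:length}
Let $\Lambda\ge1$ and $\delta>0$.
Let $F_0,\dots,F_{N-1}$ be maps of $\R^d$ such that $\|DF_j\|\le\Lambda$ and $DF_j$ is $(\Lambda/\delta)$-Lipschitz.
For $\by_0\in\R^d$ set $\by_{j+1}=F_j(\by_j)$, and let $\ell(\by_0)$ count the indices $j$ with $\|\by_{j+1}-\by_j\|>\delta$.
Then every $h$-short curve $Y$ with $h\le\delta$ satisfies
\[
\int_0^1\Lambda^{-\ell(Y(\tau))}\,\big\|(F_{N-1}\circ\dots\circ F_0\circ Y)'(\tau)\big\|\,d\tau\le\sqrt{\delta h}\,\big(20\sqrt\Lambda\big)^N.
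\]
\end{lemma}
\begin{proof}
We use induction on $N$.
For $N=0$ the integral is at most $h\le\sqrt{\delta h}$.
For the inductive step, let $Z=F_0\circ Y$ and $M=2\Lambda h/\delta\le2\Lambda$.
We have $\|Z'\|\le\Lambda h$, and $Z'$ has Lipschitz constant at most $\Lambda h+(\Lambda/\delta)h^2\le M\delta$.
So $Z$ is $M\delta$-short.
If $M\le1$, the claim follows from the induction hypothesis applied to $Z$ and $F_1,\dots,F_{N-1}$.

Now let $M>1$.
Call a parameter $\tau$ \emph{fast} if $\|Z(\tau)-Y(\tau)\|>\delta$, and \emph{slow} otherwise.
To cover the fast parameters, cut $Z$ into $\lceil M\rceil$ equal pieces, all of which are $\delta$-short.
Fast parameters carry an extra weight $1/\Lambda$, and $\lceil M\rceil/\Lambda\le4$.

To cover the slow parameters, cut $Z$ into $\lceil\sqrt M\rceil$ equal pieces.
Each has a $\delta$-Lipschitz derivative.
Fix one piece, and let $\bv$ be a value of its derivative with the largest norm.
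If $\|\bv\|\le5\delta$, cutting it into five equal pieces makes each of them $\delta$-short.
Otherwise, the component of the derivative in the direction of $\bv$ is everywhere at least $\|\bv\|-\delta\ge\frac45\|\bv\|$.
At a slow parameter, $Z$ lies in the ball of radius $2\delta$ around $Y(0)$.
The slow parameters of this piece therefore lie in an interval of length at most $5\delta/\|\bv\|$.
Cutting that interval into five equal parts again gives $\delta$-short pieces.
Altogether, at most $10\sqrt M$ such pieces cover the slow parameters.

The integral is invariant under reparametrization.
Applying the induction hypothesis to every piece bounds it by
\[
(4+10\sqrt M)\,\delta\,\big(20\sqrt\Lambda\big)^{N-1}
\le14\sqrt{2\Lambda}\,\sqrt{\delta h}\,\big(20\sqrt\Lambda\big)^{N-1}.
\]
Since $14\sqrt2<20$, the induction is complete.
\end{proof}

We apply Lemma~\ref{lem:length} to blocks of updates.
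Fix an integer $r\ge2$ with $20e^{q/2}\le r^\eta$.
Given $k$, split the steps $k,\dots,T$ into the blocks $[kr^j,kr^{j+1})$, truncating the last one.
Let $N$ be the number of blocks, and let $F_j$ be the composition of the updates in block $j$.
The step sizes in a block sum to at most $c(1+\ln r)$.
By the chain rule, $\|DF_j\|\le\Lambda:=(er)^q$, and $DF_j$ has Lipschitz constant at most $\rho c(1+\ln r)\Lambda^2$.
The lemma thus applies with a constant $\delta\in(0,1]$ that is independent of $k$, $T$ and $d$.
By the choice of $r$,
\begin{equation}\label{eq:blocks}
\big(20\sqrt\Lambda\big)^N\le C\,(T/k)^{q/2+\eta}.
\end{equation}

The weight in Lemma~\ref{lem:length} costs little, because SGD moves far in only a few blocks.
We show this with the descent estimate of~\cite{gl}, which is also used in~\cite{kl}.
\begin{lemma}\label{lem:fast}
For every $\lambda>0$ we have $\E\,e^{\lambda\ell(\bw_k)}\le C_\lambda$, uniformly in $k$, $T$ and $d$.
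\end{lemma}
\begin{proof}
Let $\bxi_t$ be the stochastic gradient at step $t$ minus $\nabla R(\bw_t)$.
These are martingale differences of norm at most $2L$.
In a block counted by $\ell$, at least one of $\sum\alpha_t\|\nabla R(\bw_t)\|$ and $\|\sum\alpha_t\bxi_t\|$ exceeds $\delta/2$.
Let $\ell_1$ and $\ell_2$ count the blocks of these two kinds.

By the Cauchy--Schwarz inequality, $\ell_1\le C\sum_{t\le T}\alpha_t\|\nabla R(\bw_t)\|^2$.
Since $R$ is $\beta$-smooth and takes values in $[0,1]$,
\[
\sum_{t\le T}\alpha_t\|\nabla R(\bw_t)\|^2\le1+\frac{\beta L^2}{2}\sum_{t\le T}\alpha_t^2-\sum_{t\le T}\alpha_t\ip{\nabla R(\bw_t),\bxi_t}.
\]
As $\sum_t\alpha_t^2\le2c^2$, Azuma's inequality bounds every exponential moment of $\ell_1$.

Given the past, block $j$ is of the second kind with probability at most $Cr^{-j}$, by Chebyshev's inequality.
Hence $\E e^{\lambda\ell_2}\le\prod_{j\ge0}(1+Ce^\lambda r^{-j})<\infty$.
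The Cauchy--Schwarz inequality combines the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first two steps treat $q\le1/2$, and the third treats $q>1/2$.

\paragraph{1) Averaging over segments.}
Fix $3\le k\le T+1$ and condition as in Lemma~\ref{lem:density}.
Let $p$ be the density of $\bw_k$, let $\be$ be a unit vector, and put $h=\delta/(1+B_k)$.
Cut each line parallel to $\be$ into segments of length $h$.
On almost every line, the essential supremum of $p$ on a segment is at most the integral of $p/h+\|\nabla p\|$ over that segment.
Each segment is an $h$-short curve.
Applying Lemma~\ref{lem:length}, summing over segments and integrating over lines gives
\[
\int p(\by)\,\Lambda^{-\ell(\by)}\|D\Phi_k(\by)\be\|\,d\by
\le\Big(\frac1h+B_k\Big)\sqrt{\delta h}\,\big(20\sqrt\Lambda\big)^N
\le C\sqrt{d+B}\;T^{q/2+\eta},
\]
where we used~\eqref{eq:blocks} and $B_k=C(d+B)k^q$.
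For every matrix $\bJ$, the average of $\|\bJ\be\|$ over the unit sphere is at least $\|\bJ\|/(2\sqrt d)$.
Therefore
\[
\E\big[\Lambda^{-\ell(\bw_k)}\|\bJ_k\|\big]\le C(d+B)\,T^{q/2+\eta}.
\]

\paragraph{2) Removing the weight.}
Lemma~\ref{lem:fast} and Markov's inequality give $\P(\Lambda^{\ell(\bw_k)}>T^\eta)\le CT^{-q}$.
We use~\eqref{eq:worst} on this event and the last display on its complement, and obtain
\[
\E\|\bJ_k\|\le C(d+B)\,T^{q/2+2\eta}.
\]
This applies to the runs in~\eqref{eq:interp} for every $t\ge2$, since they leave $\bw_1$ and $\bw_2$ unchanged.
Also $|e_1|\le1$.
Summing in~\eqref{eq:sum} gives $m|\epsilon|\le C(d+B)T^{q/2+3\eta}$, and it remains to rename $\eta$.

\paragraph{3) Large steps.}
Condition on $\bw_1$ and let $n=\lceil T^{2q/(1+2q)}\rceil\le T$.
The output lies in the ball of radius $cL(1+\ln T)$ around $\bw_1$.
This ball has a $1/(Ln)$-net with at most $\exp(Cd\ln(2T))$ points.
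Hoeffding's inequality on the net gives $|\sum_{t\le n}e_t|\le C\sqrt{nd\ln(2T)}$.
By~\eqref{eq:worst} and~\eqref{eq:interp}, $\sum_{t>n}|e_t|\le C(T/n)^q$.
Both bounds are at most $C\sqrt d\,T^{q/(1+2q)+\eta}$.
\end{proof}

\subsection{Arbitrary Initialization}\label{app:lower}
\subsubsection{Construction}
We write $\bw=(u,x)$, where $u$ is the timer.
Fix the following infinitely differentiable functions.
\begin{itemize}
\item $U$ is $2\pi$-periodic with $U'(u)=-\frac1{20}\sin^5u$. It is smallest at $u=\pi$, and $|U''|\le1/4$.
\item $\kappa$ is even and $2\pi$-periodic, with values in $[-1,1]$. It equals $1$ on $[0,\pi/3]$ and $-1$ on $[2\pi/3,\pi]$.
\item $\bg:\R\to\R^2$ is a unit-speed closed curve whose period $P$ is a multiple of $2\pi$. It satisfies $\|\bg''\|\le1/40$ everywhere and $\bg''=0$ on $[-4,4]$. To obtain it, enlarge any smooth closed curve that contains a straight segment.
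\item $V_0\ge0$ is supported in $[-1,1]$, satisfies $|V_0''|\le1$, and equals $x^2/2$ near $0$. It attains its maximum on an interval of positive length.
\end{itemize}
Let $V$ be the $P$-periodic function that equals $\zeta^2V_0(x/\zeta)$ on $[-P/2,P/2]$.
Then $|V|\le\zeta^2$, $|V'|\le\zeta$ and $|V''|\le1$.
The constant $\zeta\in(0,1)$ is chosen small enough for Lemmas~\ref{lem:smooth} and~\ref{lem:sign}, and does not depend on $c$.

An example is a pair $z=(\ba,\bb)$ of independent uniform points of the unit disc.
The loss is
\begin{equation}\label{eq:loss}
f(\bw,z)=U(u)+\kappa(u)V(x)+3\ip{\ba,\bg(u)}+3\ip{\bb,\bg(x)},
\end{equation}
so that $R(\bw)=U(u)+\kappa(u)V(x)$.
By periodicity, $f$ and each of its derivatives are bounded.
To bring the values into $[0,1]$, replace $f$ by $\frac12+K^{-2}f(K\bw,z)$ for a large constant $K$.
This preserves $\beta$, divides the iterates by $K$, and divides $\epsilon$ by $K^2$.
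It therefore suffices to analyze~\eqref{eq:loss}.

\begin{lemma}\label{lem:smooth}
For small $\zeta$, we have $\sup_{\bw,z}\|\nabla^2f(\bw,z)\|=1$ and $|\partial_uR|,|\partial_xR|\le1$.
If $x^\star$ is interior to an interval in $[-\zeta,\zeta]$ on which $V$ is maximal, then $\bw^\star=(\pi,x^\star)$ minimizes $R$, and $\nabla^2f(\bw^\star,z)=0$ for all $z$.
\end{lemma}
\begin{proof}
The Hessian $\bH$ has entries
\[
H^{uu}=U''+\kappa''V+3\ip{\ba,\bg''(u)},\qquad H^{ux}=\kappa'V',\qquad H^{xx}=\kappa V''+3\ip{\bb,\bg''(x)}.
\]
For small $\zeta$ we have $|H^{uu}|\le1/2$.
Outside the support of $V$, the Hessian is diagonal with norm at most $1/2$.
On the support, $\bg''(x)=0$ and so $|H^{xx}|\le|\kappa|$.
The functions $1\pm\kappa$ are non-negative, which implies $(\kappa')^2\le2\|\kappa''\|_\infty(1-|\kappa|)$.
For small $\zeta$ this gives $(H^{ux})^2\le\frac12(1-|\kappa|)$.
Both matrices $\bI\pm\bH$ then have non-negative diagonal entries and determinant, so $\|\bH\|\le1$.
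Equality holds at the origin.

The gradient bounds follow from $|\partial_uR|\le\frac1{20}+\|\kappa'\|_\infty\zeta^2$ and $|\partial_xR|\le\zeta$.
Finally, $R\ge U(\pi)-\max V=R(\bw^\star)$, and every term of $\bH$ vanishes at $\bw^\star$.
\end{proof}
From now on $\beta=1$ and $q=c$.

\subsubsection{Sign of the Generalization Error}
A large sensitivity to examples does not by itself imply a large generalization error, since contributions of different runs may cancel.
We exclude this with an integration by parts in the manner of~\cite{stein}.
Let $\omega(\ba)=(1-\|\ba\|^2)/2$, and denote the diagonal entries of $\bJ_k$ by $J_k^{uu}$ and $J_k^{xx}$.

\begin{lemma}\label{lem:stein}
For every $t\le T$ we have $e_t=9\alpha_t\,\E[X_t]$, where
\[
X_t:=\omega(\ba_t)\ip{\bg'(u_t),\bg'(u_{T+1})}J^{uu}_{t+1}+\omega(\bb_t)\ip{\bg'(x_t),\bg'(x_{T+1})}J^{xx}_{t+1}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:loss}, $e_t=-3\,\E[\ip{\ba_t,\bg(u_{T+1})}+\ip{\bb_t,\bg(x_{T+1})}]$.
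We have $\nabla\omega(\ba)=-\ba$, and $\omega$ vanishes on the unit circle.
The divergence theorem thus gives $\E\ip{\ba,F(\ba)}=\E[\omega(\ba)\operatorname{div}F(\ba)]$ for every smooth vector field $F$.
Apply this to $\ba_t\mapsto\bg(u_{T+1})$ with all other variables fixed.
Since $\nabla_{\ba_t}u_{T+1}=-3\alpha_tJ^{uu}_{t+1}\bg'(u_t)$, we obtain the first term of $X_t$.
The second term follows in the same way from $\bb_t$.
\end{proof}

Write the update as $\bw_{t+1}=\bw_t-\alpha_t\nabla R(\bw_t)-\alpha_t\bxi_t$, where
\[
\bxi_t=3\big(\ip{\ba_t,\bg'(u_t)},\ \ip{\bb_t,\bg'(x_t)}\big).
\]
The uniform law on the disc is invariant under rotations, and $\|\bg'\|=1$.
So $\bxi_t$ is independent of $z_1,\dots,z_{t-1}$, and its coordinates are independent with the semicircle law on $[-3,3]$.
We remove the noise from the recursion by setting
\[
\bn_t:=\sum_{i=t}^T\alpha_i\bxi_i,\qquad(\tilde u_t,\tilde x_t):=\bw_t-\bn_t.
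\]
Then
\begin{equation}\label{eq:tilde}
(\tilde u_{t+1},\tilde x_{t+1})=(\tilde u_t,\tilde x_t)-\alpha_t\nabla R(\bw_t),
\end{equation}
and Hoeffding's inequality gives
\begin{equation}\label{eq:noise}
\P(\|\bn_t\|_\infty>y)\le4\exp\big(-y^2t/(36c^2)\big).
\end{equation}

\begin{lemma}\label{lem:sign}
There is a numerical constant $s_0$ such that the following holds for small $\zeta$.
Suppose that $\alpha_t\le1/10$ and $\|\bn_t\|_\infty\le1/10$ for all $t\in[t_*,T+1]$.
Then, at these times:
\begin{enumerate}
\item[1)] Once $\tilde u_t\in[\pi/4,3\pi/4]$, it enters $[3\pi/4,5\pi/4]$ within steps of total size at most $s_0$, unless the run ends first, and stays there.
\item[2)] $X_t\ge\frac12\,\omega(\bb_t)J^{xx}_{t+1}\ge0$ for $t\le T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v_0=\sin^5(0.4)/40$, and take $\zeta$ with $\|\kappa'\|_\infty\zeta^2\le v_0$.
Intervals for $u$ are understood modulo $2\pi$.
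By~\eqref{eq:tilde}, $\tilde u_t$ moves by at most $\alpha_t\le1/10$ per step.
If $\tilde u_t\in[\pi/6,5\pi/6]$, then $u_t\in[0.4,\pi-0.4]$, so $\tilde u_t$ increases by at least $v_0\alpha_t$.
Symmetrically, on $[7\pi/6,11\pi/6]$ it decreases by at least $v_0\alpha_t$.
Since $1/10<\pi/12$, the interval $[3\pi/4,5\pi/4]$ cannot be left.
This proves the first claim, and its mirror image, with $s_0=\pi/(2v_0)+1$.

If $\kappa'(u_t)\ne0$, then $\tilde u_t$ lies in $(\pi/4,3\pi/4)$ or in its mirror image.
All such times therefore belong to one interval of steps of total size at most $s_0$.
Outside this interval, $DG_t(\bw_t)$ is diagonal with positive diagonal entries.
Inside it, consider any product of consecutive matrices $DG_t(\bw_t)$.
The product of their diagonal parts has diagonal entries at least $\prod(1-\alpha_t)\ge e^{-2s_0}$.
By telescoping, the two products differ in norm by at most $e^{s_0}s_0\|\kappa'\|_\infty\zeta$, which is below $e^{-2s_0}$ for small $\zeta$.
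Hence $\bJ_{t+1}$ is a matrix with a positive diagonal, multiplied on both sides by positive diagonal matrices.
It follows that $J^{uu}_{t+1}>0$ and $J^{xx}_{t+1}>0$.

By the first paragraph, $\tilde u_t$ stays in a real interval of length at most $5\pi/2$.
The coordinate $\tilde x_t$ moves only when it is within $1.1$ of a multiple of $P$, and then by at most $0.1$.
So it stays in an interval of length $2.4$.
Thus $|u_t-u_{T+1}|\le10$ and $|x_t-x_{T+1}|\le10$.
As $\|\bg''\|\le1/40$, both inner products in $X_t$ are at least $1/2$.
\end{proof}

\subsubsection{Rate of the Generalization Error}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The point $\bw^\star$ is given by Lemma~\ref{lem:smooth}.
For every $\bw_1$, the law of $\bw_2$ is a translate of the same product of two semicircle densities, and this product has finite variation.
Theorem~\ref{thm:upper} therefore gives the upper bound uniformly in $\bw_1$.

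For the lower bound, let $\nu=\min\{c,1/2\}$, so that $\theta(c)=c\nu/(c+\nu)$.
Fix $0<\eta<\min\{\nu/3,1/20\}$ and set
\[
n=T^{c/(c+\nu-3\eta)},\qquad s=c\ln n,\qquad t_0=\lceil s^{2/3}\rceil,\qquad t_1=\lceil\ln^2T\rceil.
\]
Throughout, $T$ is large, and all $o(1)$ terms have deterministic bounds that do not depend on $\bw_1$.
We proceed in five steps: 1) reduction to one event, 2) setting the timer, 3) the expiry time, 4) contraction and expansion, and 5) summation.

\paragraph{1) Reduction to one event.}
Let $\mathcal G$ be the event that $\|\bn_t\|_\infty\le1/10$ for all $t\ge t_1$.
By~\eqref{eq:noise}, it fails with probability at most $Ce^{-t_1/C}$.
By~\eqref{eq:worst}, we always have $|X_t|\le CT^c$, so the complement of $\mathcal G$ contributes $o(1)$ to $\sum_{t\ge t_1}e_t$.
The terms with $t<t_1$ are each at least $-C$.
Lemmas~\ref{lem:stein} and~\ref{lem:sign} now show that, for any event $\mathcal E\subseteq\mathcal G$ and any set of steps $W\subseteq[t_1,T]$,
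\begin{equation}\label{eq:reduce}
m\,\epsilon(\bw_1)\ge\frac92\,\E\Big[\mathbb I_{\mathcal E}\sum_{t\in W}\alpha_t\,\omega(\bb_t)J^{xx}_{t+1}\Big]-C\ln^2T.
\end{equation}

\paragraph{2) Setting the timer.}
For $u\in(0,\pi)$ let
\[
\Theta(u)=\int_u^1\frac{20}{\sin^5v}\,dv,
\]
and define $\bar u$ by $\Theta(\bar u)=s$.
Since $\Theta(u)\sim5u^{-4}$ as $u\to0$, we have $\bar u\sim(5/s)^{1/4}$.
By periodicity, we may assume that each coordinate of $\bw_1$ is within $P$ of the target $(\bar u,0)$.

Let $\mathcal E_1$ be the event that, at every step $t<t_0$, each coordinate moves in the direction of its target by an amount in $[\alpha_t/2,\alpha_t]$.
A coordinate that is exactly on target is required to move right.
The partial derivatives of $R$ are at most $1$ in absolute value, and the density of $\bxi_t$ is bounded below on $[-2,2]^2$.
So each step succeeds with conditional probability bounded below, and
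\[
\P(\mathcal E_1)\ge e^{-Ct_0}=T^{-o(1)}.
\]
On $\mathcal E_1$, the distance $D_t$ of either coordinate from its target satisfies $D_{t+1}\le\max\{D_t-\alpha_t/2,\ \alpha_t\}$.
Since $\sum_t\alpha_t=\infty$, we have $D_{t+1}\le\alpha_t$ at some time $2\le t\le C$.
This inequality then persists, because $\alpha_t\le\frac32\alpha_{t+1}$ for $t\ge2$.
Hence
\begin{equation}\label{eq:start}
|u_{t_0}-\bar u|\le C/t_0,\qquad|x_{t_0}|\le C/t_0.
\end{equation}

Let $\mathcal E_2$ be the event that $\|\bn_t\|_\infty\le t^{-1/2+\eta}$ for all $t\ge t_0$.
It is independent of $\mathcal E_1$, is contained in $\mathcal G$, and has probability $1-o(1)$ by~\eqref{eq:noise}.
In the next two steps we work on $\mathcal E_1\cap\mathcal E_2$, where Lemma~\ref{lem:sign} applies with $t_*=t_0$.

\paragraph{3) The expiry time.}
For $t\ge t_0$ we have $\|\bn_t\|_\infty\le t_0^{-9/20}\le s^{-3/10}=o(\bar u)$.
With~\eqref{eq:start}, this gives $\tilde u_{t_0}=(1+o(1))\bar u$ and hence $\Theta(\tilde u_{t_0})=(1+o(1))s$.

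As long as $\tilde u_{t_0}\le\tilde u_t\le1$, we have $u_t=(1+o(1))\tilde u_t\in(0,\pi/3)$.
Then $\kappa(u_t)=1$ and
\[
\tilde u_{t+1}-\tilde u_t=\frac{\alpha_t}{20}\sin^5u_t>0.
\]
Moreover, $\sin u_t=(1+o(1))\sin v$ uniformly for $v\in[\tilde u_t,\tilde u_{t+1}]$.
Each such step thus decreases $\Theta(\tilde u_t)$ by $(1+o(1))\alpha_t$.
Since $t_0=n^{o(1)}$, the first time at which $\tilde u_t>1$ is $n^{1+o(1)}$.

By Lemma~\ref{lem:sign}, after a further constant factor in time $\tilde u_t$ remains in $[3\pi/4,5\pi/4]$.
Consequently there are deterministic integers $n_-\le n_+$, both equal to $n^{1+o(1)}$, such that
\begin{equation}\label{eq:phases}
\kappa(u_t)=1\quad(t_0\le t<n_-),\qquad\quad
\kappa(u_t)=-1,\ \ \kappa'(u_t)=0\quad(n_+\le t\le T).
\end{equation}
Since $n$ is a fixed power of $T$ with exponent in $(0,1)$, we have $t_1\le n_-$ and $2n_+\le T$.

\paragraph{4) Contraction and expansion.}
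Let $Q$ be a fixed open interval around $0$ on which $V(x)=x^2/2$.
We show by induction that $x_t\in Q$ for $t_0\le t\le T$.
While $x_t\in Q$, recursion~\eqref{eq:tilde} reads $\tilde x_{t+1}=\tilde x_t-\alpha_t\kappa(u_t)x_t$, and so
\[
|\tilde x_{t+1}|\le\big(1-\alpha_t\kappa(u_t)\big)|\tilde x_t|+c\,t^{-3/2+\eta}.
\]
Put $\mu=\nu-2\eta$, so that $0<\mu<c$ and $\mu<1/2-\eta$.
By~\eqref{eq:start}, $|\tilde x_{t_0}|\le Ct_0^{-1/2+\eta}$.
For $t\le n_-$, the contraction in~\eqref{eq:phases} gives
\[
|\tilde x_t|\le\Big(\frac{t_0}t\Big)^\mu|\tilde x_{t_0}|+C\sum_{i=t_0}^{t-1}i^{-3/2+\eta}\Big(\frac it\Big)^\mu\le Ct^{-\mu}.
\]
For $n_-\le t\le T$, we use only $\kappa\ge-1$ and get
\[
|\tilde x_t|\le C\Big(\frac T{n_-}\Big)^c\Big(n_-^{-\mu}+\sum_{i\ge n_-}i^{-3/2+\eta}\Big)\le n^{-\eta+o(1)},
\]
because $(T/n)^c=n^{\mu-\eta}$.
In both ranges $x_t=o(1)$, which closes the induction.

\paragraph{5) Summation.}
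By~\eqref{eq:phases} and Step~4, for $t\ge n_+$ the matrix $DG_t(\bw_t)$ is diagonal, and its $xx$ entry is $1+\alpha_t$.
Take $W=[n_+,2n_+]$.
For $t\in W$,
\[
J^{xx}_{t+1}=\prod_{i=t+1}^T(1+\alpha_i)\ge\frac1C\Big(\frac T{n_+}\Big)^c=n^{\nu-3\eta+o(1)}.
\]
Let $\mathcal E_3$ be the event that $\sum_{t\in W}\alpha_t\omega(\bb_t)\ge c/10$.
This sum has mean $(c\ln2)/4+o(1)$ and variance $o(1)$, and it is independent of $\mathcal E_1$.
So $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability $(1-o(1))\P(\mathcal E_1)\ge T^{-o(1)}$.
Inequality~\eqref{eq:reduce} now gives
\[
\inf_{\bw_1}\,m\,\epsilon(\bw_1)\ge T^{\frac{c(\nu-3\eta)}{c+\nu-3\eta}-o(1)}.
\]
The exponent tends to $\theta(c)$ as $\eta\to0$, which proves the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:screen}]
Both arguments of $\psi$ are averages of bounded independent variables.
By Hoeffding's inequality and the continuity of $\psi$, the rule selects the population minimizer except with probability $e^{-\Omega(m)}$.
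As the loss is bounded, the generalization error differs by $e^{-\Omega(m)}$ from that of SGD started at this fixed source.
Theorem~\ref{thm:lower} gives the claim.
\end{proof}

\end{document}
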